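\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\SD}{\mathbf{SD}}
\newcommand{\hinf}{\mathbf{H}_\infty}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\logeps}{\log\tfrac{1}{\varepsilon}}
\newcommand{\logdel}{\log\tfrac{1}{\delta}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\mypar}[1]{\par\medskip\noindent\textsc{#1}\ }

\title{A Robust Extractor with Optimal Key Length\\ up to an Additive Constant}
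\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust extractor turns a shared $n$-bit secret of min-entropy $m$ into an $\eps$-close to uniform key, using one public message that an unbounded adversary can alter undetected with probability at most $\delta$. Post-application robustness asks for this even when the adversary has already seen the key. Without set-up assumptions, the longest key previously known under this requirement, due to Kanukurthi and Reyzin, has about $(2m-n)/2$ bits.

We extract about $2m-n$ bits and show that this is the limit. Let
\[\ell^*=2m-n-\logdel-\max\{\logdel,\,2\logeps\}.\]
We give an efficient post-application robust extractor for every key length up to $\ell^*-11$. We prove that no perfectly correct one has a nonempty key longer than $\ell^*+17$, provided $m\le n-1$ is an integer, $\eps\le2^{-7}$ and $\delta\le2^{-5}$. When the two copies of the secret differ by Hamming errors, we also double the previous key length, up to terms logarithmic in $n$, $1/\eps$ and $1/\delta$.
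\end{abstract}

\section{Introduction}
Suppose that a device must unlock the same encrypted storage each time it starts, and that its only secret is a physical measurement $w$. The measurement is an $n$-bit string with min-entropy $m$, so it is hard to guess but not uniform. At enrollment the device picks a seed, hashes $w$ to a key $R$, and writes the seed to unprotected memory. Anyone who can overwrite that memory can then make the device start with a different, related key.

A \emph{robust extractor} prevents this. Its procedure $\Gen(w)$ outputs a helper string $P$ and a key $R$ that is $\eps$-close to uniform given $P$. Its procedure $\Rep$ recovers $R$ from $w$ and $P$, and accepts an altered helper string with probability at most $\delta$. The device may have been using $R$ for a long time before the attack, so it is prudent to assume that the attacker knows $R$ as well as $P$. Security in that case is called \emph{post-application} robustness, and security against an attacker who knows only $P$ is called \emph{pre-application} robustness. The extractor is \emph{fuzzy} if $\Rep$ also works from a noisy measurement $w'$. If $\Gen$ and $\Rep$ are run by different parties, the same object is a one-message key agreement protocol over an unauthenticated channel.

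This paper asks how long $R$ can be.

\mypar{Prior Work.}
Fuzzy extractors were introduced in~\cite{DORS08}, and robust ones in~\cite{BDKOS05,DKRS06}. Put
\begin{equation}\label{eq:star}
\ell^*=2m-n-\logdel-\max\{\logdel,\,2\logeps\}.
\end{equation}
The construction of Dodis, Katz, Reyzin and Smith~\cite{DKRS06}, with a refinement from~\cite[Section 3.2]{KR08}, extracts $\ell^*$ bits with pre-application robustness. With post-application robustness it extracts only about $(2m-n)/3$. Kanukurthi and Reyzin~\cite[Theorem 1]{KR08} raised the latter to
\[m-n/2-\logdel\qquad\text{when } m\ge n/2+2\logeps .\]
Their construction is the one in the joint journal version~\cite{DKKRS12} and in later work on quantum adversaries~\cite{ACLV19}. We know of no longer post-application key in this model.

In the other direction, Dodis and Wichs~\cite{DW09}, extending~\cite{DS02}, showed that one-message protocols need $m>n/2$ and about $n-m$ bits of communication. See~\cite{AG15} for related bounds on message authentication. One can extract almost all of the entropy by changing the model, either with interaction~\cite{DW09,ADJMR14} or with a trusted random string independent of the source~\cite{CDFPW08}. We use neither.

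\mypar{Our Results.}
We show that post-application robustness is attainable at the key length previously known only for pre-application robustness. The construction in Section~\ref{sec:new} uses only finite field arithmetic. It reaches every length up to $\ell^*-1$ when $m\le4n/5$, and loses at most $\log n$ further bits otherwise (Theorem~\ref{thm:main}). A variant reaches every length up to $\ell^*-11$ for all $m$ (Theorem~\ref{thm:const}). The leading term is twice that of~\cite{KR08}.

Section~\ref{sec:upper} proves a matching bound for all perfectly correct schemes, efficient or not. For integer $m\le n-1$, $\eps\le2^{-7}$ and $\delta\le2^{-5}$, a nonempty post-application robust key has at most $\ell^*+17$ bits (Theorem~\ref{thm:upper}). In this range the errorless problem is therefore settled up to an additive constant, including the dependence on $\eps$ and $\delta$.

Section~\ref{sec:fuzzy} treats $t$ Hamming errors. Let $k$ be the redundancy of a linear code that efficiently corrects them, and let $B$ be the volume of a ball of radius $t$. Ignoring logarithmic terms, the analysis of~\cite{KR08} gives $(2m-n-k-2\log B)/2$ bits, and we obtain $2m-n-k-2\log B$. With one more fixed matrix, which can be chosen at random, we obtain $2m-n-k-\log B-5\sqrt k$. We do not prove that this dependence on the errors is optimal.

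Several ingredients are borrowed. The tags, and the method of counting the secrets on which a forgery succeeds, come from~\cite{DKRS06,KR08}. The hash in Theorem~\ref{thm:main} is, up to truncation, one of the dual universal families of Hayashi and Tsurumaru~\cite{HT16}. Theorem~\ref{thm:const} uses an idea of Goldreich and Wigderson~\cite{GW97}. What is new in the constructions is the way the secret is shared between the tag and the hash, so that revealing the key does not weaken the bound on forgery.

\section{Preliminaries}
\mypar{Notation.}
We write $x\|y$ for concatenation, $[x]_1^v$ for the first $v$ bits of $x$, and $\dis$ for Hamming distance. Addition of strings is exclusive-or. We identify $\F_{2^u}$ with $\zo^u$ through any basis over $\F_2$. Logarithms are binary, $U_\ell$ is uniform on $\zo^\ell$, and $X\times Y$ denotes a pair of independent samples. Throughout, $0\le m\le n$ and $0<\eps,\delta\le1/2$.

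\mypar{Entropy and Distance.}
For a random variable $X$ on $\zo^N$, let $\hinf(X)=-\log\max_x\Pr[X=x]$ and $\Col(X)=\sum_x\Pr[X=x]^2$. Thus $\Col(X)\le2^{-\hinf(X)}$. The Fourier coefficients $\widehat X(\alpha)=\E(-1)^{\langle\alpha,X\rangle}$ satisfy Parseval's identity $\sum_\alpha\widehat X(\alpha)^2=2^N\Col(X)$. The statistical distance $\SD$ is half the $L_1$ distance.

\begin{lemma}\label{lem:fourier}
For any random variable $V=(Y,R)$ on $\zo^h\times\zo^\ell$,
\[4\,\SD(V,\,Y\times U_\ell)^2\le\sum_{\beta}\sum_{\gamma\ne0}\widehat V(\beta,\gamma)^2\le2^{h+\ell}\Col(V)-1.\]
\end{lemma}
\begin{proof}
The coefficient of $Y\times U_\ell$ at $(\beta,\gamma)$ equals that of $V$ if $\gamma=0$, and vanishes otherwise. Cauchy--Schwarz and Parseval, applied to the difference of the two distributions, give the first inequality. The second follows from Parseval and $\widehat V(0,0)=1$.
\end{proof}

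\mypar{Hashing with a Short Seed.}
Given $u,\ell\ge1$, put $\F=\F_{2^u}$ and $d=1+\lceil\ell/u\rceil$. For $i,a\in\F$ define
\[g_i(a)=[\,i^2a\,\|\,i^3a\,\|\cdots\|\,i^da\,]_1^\ell.\]
The next lemma is a form of the leftover hash lemma for dual universal families~\cite{HT16}, whose Fourier proof goes back to~\cite{DS05}. We prove the version we need.

\begin{lemma}\label{lem:hash}
Let $X=(a,y,c)$ be a random variable on $\F\times\zo^{n-u-\ell}\times\zo^\ell$ with $\hinf(X)\ge m$, and let $\phi:\F\to\zo^{n-u-\ell}$ be $\F_2$-linear. For an independent uniform $i\in\F$, set $Y=y+\phi(ia)$ and $R=c+g_i(a)$. Then
\[\SD\big((i,Y,R),\,(i,Y)\times U_\ell\big)\le\tfrac12\sqrt{d\,2^{n-m-u}}.\]
\end{lemma}
\begin{proof}
Each linear map $\F\to\F_2$ is $x\mapsto\Tr(\theta x)$ for a unique $\theta\in\F$, where $\Tr$ is the trace. We index the characters of the first coordinate of $X$ by $\theta$. Fix $(\beta,\gamma)$ with $\gamma\ne0$. For all $i$ and $a$,
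\[\langle\beta,\phi(ia)\rangle+\langle\gamma,g_i(a)\rangle=\Tr\big(Q(i)\,a\big),\qquad Q(x)=\theta_1x+\theta_2x^2+\dots+\theta_dx^d.\]
Here $\theta_1$ is determined by $\beta$, while $\theta_2,\dots,\theta_d$ are determined by the blocks of $\gamma$ and are not all zero. So $Q$ takes each value at most $d$ times.

For fixed $i$, the Fourier coefficient of $(Y,R)$ at $(\beta,\gamma)$ is $\widehat X(Q(i),\beta,\gamma)$, and
\[\E_i\widehat X(Q(i),\beta,\gamma)^2\le d\,2^{-u}\sum_{\theta}\widehat X(\theta,\beta,\gamma)^2.\]
By Parseval, the sum of the right side over $(\beta,\gamma)$ is at most $d\,2^{-u}2^{n-m}$. Apply Lemma~\ref{lem:fourier} for each $i$, and average using concavity of the square root.
\end{proof}

\mypar{Robust Fuzzy Extractors.}
We use the definitions of~\cite{DORS08,DKRS06,KR08}, on the space $\zo^n$.

\begin{definition}
Randomized procedures $(\Gen,\Rep)$, where $\Gen(w)$ outputs $(R,P)\in\zo^\ell\times\zo^*$, form an \textsf{$(m,\ell,t,\eps)$-fuzzy extractor} if the following hold.
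\begin{enumerate}
\item \emph{Correctness:} whenever $\dis(w,w')\le t$ and $(R,P)\leftarrow\Gen(w)$, we have $\Rep(w',P)=R$ with probability one.
\item \emph{Security:} whenever $\hinf(W)\ge m$ and $(R,P)\leftarrow\Gen(W)$, we have $\SD((R,P),U_\ell\times P)\le\eps$.
\end{enumerate}
\end{definition}

\begin{definition}
The extractor has \textsf{post-application robustness $\delta$} if, for all jointly distributed $(W,W')$ with $\hinf(W)\ge m$ and $\dis(W,W')\le t$ always, and for every unbounded $\adv$,
\[\Pr\big[P'\ne P\ \wedge\ \Rep(W',P')\ne\bot\big]\le\delta,\qquad\text{where }(R,P)\leftarrow\Gen(W),\ P'\leftarrow\adv(R,P).\]
For \textsf{pre-application robustness}, $\adv$ receives $P$ alone.
\end{definition}

All our constructions run in polynomial time. Their error bounds are concave functions of $2^{-\hinf(W)}$. By averaging, they remain valid when $\adv$ holds classical side information and $m$ bounds the average conditional min-entropy of~\cite{DORS08}.

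\section{The Three-Block Robust Extractor}\label{sec:new}
This section deals with the errorless case $t=0$.

\mypar{Starting point: what a forger has to guess.}
In~\cite{KR08} the secret is cut into halves $a$ and $b$. For a seed $i$, the value $ia+b$ supplies both a $v$-bit tag $\sigma$ and the key $R$. When $w$ is uniform, the whole pair $(\sigma',R')$ for another seed is independent of $(\sigma,R)$. Such independence forces $2(v+\ell)\le n$. Since the tag needs about $n-m$ bits, the key is limited to about $m-n/2$.

A forger, however, must produce $\sigma'$ and has no need for $R'$. It is enough that $\sigma$, $R$ and $\sigma'$ be independent, which requires only $2v+\ell\le n$. We arrange this by setting aside a third block $c$ that enters the key but none of the tags. This block may be short of entropy by as much as $n-m$ bits, so it cannot serve as the key by itself. We make up the shortfall from the block $a$, which is already in use for the tag.

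\mypar{Construction.}
Choose integers $u\ge v\ge1$ with $\ell=n-u-v\ge1$. Parse $w=a\|b\|c$ with $a\in\F=\F_{2^u}$, $b\in\zo^v$ and $c\in\zo^\ell$. Here and below, $\Rep$ rejects helper strings of the wrong format.

\begin{quote}
$\Gen(w)$:\\
1. Pick a uniform $i\in\F$.\\
2. Compute $\sigma=b+[ia]_1^v$ and $R=c+g_i(a)$.\\
3. Output $R$ and $P=(i,\sigma)$.

\medskip
$\Rep(w,P'=(i',\sigma'))$:\\
1. If $\sigma'\ne b+[i'a]_1^v$, output $\bot$.\\
2. Otherwise output $c+g_{i'}(a)$.
\end{quote}

Put $D=\max\{4,\lfloor n/(n-m+\logdel)\rfloor\}$. Note that $D=4$ when $m\le4n/5$, and $D\le\max\{4,n\}$ always.

\begin{theorem}\label{thm:main}
The construction is an $(m,\ell,0,\eps)$-fuzzy extractor with post-application robustness $\delta$ whenever
\[v\ge n-m+\logdel\qquad\text{and}\qquad u\ge n-m+2\logeps+\log\tfrac d4,\]
where $d=1+\lceil\ell/u\rceil$. Suitable $u$ and $v$ exist for every integer $\ell$ with $1\le\ell\le\ell^*-\log(D/2)$.
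\end{theorem}

\begin{proof}
Correctness is immediate.

\mypar{Extraction.}
Apply Lemma~\ref{lem:hash} with $y=b$ and $\phi(x)=[x]_1^v$. Then $(i,Y)=P$, and the distance is at most $\frac12\sqrt{d\,2^{n-m-u}}\le\eps$.

\mypar{Post-Application Robustness.}
The seed $i$ and the coins of $\adv$ are independent of $W$, so we may fix them. The forgery $(i',\sigma')$ is then a function of the \emph{view} $(\sigma,R)$. We count the strings $w$ on which it succeeds.

There are $2^{v+\ell}=2^{n-u}$ views. Fix one. For each $a\in\F$, exactly one $w$ begins with $a$ and produces this view, since $b=\sigma+[ia]_1^v$ and $c=R+g_i(a)$. If $i'=i$, the only accepted tag is $\sigma$, and $\adv$ fails. If $i'\ne i$, acceptance means
\[[(i+i')a]_1^v=\sigma+\sigma'.\]
Multiplication by $i+i'$ permutes $\F$, so this holds for exactly $2^{u-v}$ values of $a$.

Hence $\adv$ succeeds on at most $2^{n-u}2^{u-v}=2^{n-v}$ strings in all. Each has probability at most $2^{-m}$, and $2^{n-v-m}\le\delta$.

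\mypar{Parameters.}
Given $\ell\le\ell^*-\log(D/2)$, take $v=\lceil n-m+\logdel\rceil$ and $u=n-v-\ell$. By~\eqref{eq:star},
\[u\ge n-m+\max\{\logdel,2\logeps\}+\log\tfrac D4.\]
Since $u$ is an integer, $u\ge v$. Also $d<2+\ell/u\le n/v$, so $d\le D$. Both conditions follow.
\end{proof}

\subsection{Getting Within a Constant for Every Entropy}\label{sec:const}
The loss $\log(D/2)$ can grow when $m$ is close to $n$. To remove it, observe that the robustness proof uses only one property of $R$: for a fixed seed and fixed $a$, the map $c\mapsto R$ is a permutation. Following the approach of~\cite{GW97} to sources of high entropy, we take this permutation to be a walk on an expander, directed by a hash of $a$.

Let $\ell$ be even, and identify $\zo^\ell$ with $\mathbb Z_N^2$ for $N=2^{\ell/2}$. Consider the eight permutations that send $(x,y)$ to
\[(x\pm2y,\,y),\qquad(x\pm(2y+1),\,y),\qquad(x,\,y\pm2x),\qquad(x,\,y\pm(2x+1)).\]
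Let $A$ be the average of their permutation matrices. By the Gabber--Galil theorem~\cite{GG81}, in the form of~\cite[Theorem 8.2]{HLW06}, $A$ has operator norm at most $5\sqrt2/8$ on vectors whose entries sum to zero.

Read $z\in\zo^{9u}$ as a list of $3u$ of these permutations, and let $\pi_z$ be their composition. If $c$ has distribution $\mu$ and $z$ is uniform and independent of $c$, then $\pi_z(c)$ has distribution $A^{3u}\mu$. Split $\mu$ into its uniform part and a part that sums to zero. Since $(5\sqrt2/8)^6=(25/32)^3<1/2$, we get
\begin{equation}\label{eq:walk}
\Col(\pi_z(c))\le2^{-\ell}+2^{-u}\Col(c).
\end{equation}

Parse $w$ as before. The seed is now a uniform pair $(i,j)$, with $i\in\F$ and $j=(j_1,\dots,j_{18})\in\F^{18}$. The procedure $\Gen$ computes
\begin{align*}
z_j(a)&=(j_1a+j_2)\,\|\,(j_3a+j_4)\,\|\cdots\|\,(j_{17}a+j_{18}),\\
\sigma&=b+[\,ia+j_1a^2+j_2a^3+\dots+j_{18}a^{19}\,]_1^v,\\
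R&=\pi_{z_j(a)}(c),
\end{align*}
and outputs $R$ and $P=(i,j,\sigma)$. The procedure $\Rep$ recomputes the tag from the seed it receives. It outputs the corresponding key if the tags agree, and $\bot$ otherwise.

\begin{theorem}\label{thm:const}
For every integer $\ell$ with $1\le\ell\le\ell^*-11$, there is a polynomial-time $(m,\ell,0,\eps)$-fuzzy extractor with post-application robustness $\delta$.
\end{theorem}

\begin{proof}
Discarding a key bit harms neither uniformity nor robustness. So it suffices to treat even $\ell\le\ell^*-10$. Use the construction above with $v=\lceil n-m+\logdel+\log19\rceil$ and $u=n-v-\ell$. Since $1+2\log19<10$,
\[u\ge n-m+\max\{\logdel,2\logeps\}+\log19.\]
In particular $u\ge v$.

\mypar{Extraction.}
Take independent samples $a_1\|b_1\|c_1$ and $a_2\|b_2\|c_2$ of $W$, and a common random seed. We bound the probability that they give the same $(\sigma,R)$.

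If $a_1=a_2$, a collision forces the samples to be equal. This case contributes at most $2^{-m}$.

Now fix two samples with $a_1\ne a_2$. For every $j$, the tags agree with probability exactly $2^{-v}$ over $i$. The keys do not depend on $i$, and the strings $z_j(a_1)$ and $z_j(a_2)$ are independent and uniform over the choice of $j$. So a collision has probability $2^{-v}\Pr_{z,z'}[\pi_z(c_1)=\pi_{z'}(c_2)]$. Averaging this nonnegative expression over all pairs of samples shows that this case contributes at most $2^{-v}\Col(\pi_z(c))$.

Each value of $c$ has probability at most $2^{u+v-m}$, so $\Col(c)\le2^{u+v-m}$. With~\eqref{eq:walk}, the total collision probability is at most $2^{-v-\ell}+2^{1-m}$. Apply Lemma~\ref{lem:fourier} for each seed and average:
\[\SD((R,P),U_\ell\times P)\le\tfrac12\sqrt{2^{v+\ell+1-m}}=\tfrac12\sqrt{2^{n-m-u+1}}\le\eps.\]

\mypar{Post-Application Robustness.}
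Fix the seed, the coins of $\adv$, and one of the $2^{n-u}$ views $(\sigma,R)$. Each $a$ again determines $b$ and $c$, because $\pi_{z_j(a)}$ is a permutation. A successful forgery must have $(i',j')\ne(i,j)$ and
\[\Big[(i+i')a+\sum_{r=1}^{18}(j_r+j'_r)a^{r+1}\Big]_1^v=\sigma+\sigma'.\]
The polynomial in brackets is nonconstant and has degree at most $19$. Its value must lie in a set of size $2^{u-v}$, which leaves at most $19\cdot2^{u-v}$ choices of $a$. Summing over views, $\adv$ succeeds with probability at most $19\cdot2^{n-v-m}\le\delta$.
\end{proof}

\section{Comparison with the Construction of \cite{KR08}}
Including its variant for small $\eps$~\cite[Section 3.1]{KR08}, and ignoring rounding, the earlier construction extracts
\[\ell_{\rm KR}=\min\{\,m-n/2-\logdel,\ \ 2m-n-\logdel-2\logeps\,\}\]
bits. We compare this with $\ell^*$ when both are positive.

\subsection{When Robustness Is the Stricter Requirement}
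If $\delta\le\eps^2$, then $\ell^*=2\ell_{\rm KR}$. The source of the factor of two is visible in the proofs. The tag in Theorem~\ref{thm:main} is as long as the one in~\cite{KR08}, and both arguments find at most $2^{n-v}$ secrets on which a forgery succeeds. In~\cite{KR08}, each view leaves $n/2$ bits of $w$ undetermined, and those bits are lost to the key. Here a view leaves only $u\approx n-m+\logdel$ bits undetermined.

\subsection{When Uniformity Is the Stricter Requirement}
If $\eps^2<\delta$, then $\ell^*-\ell_{\rm KR}=\max\{0,\,m-n/2-2\logeps\}$. In the narrow range $m\le n/2+2\logeps$, the variant in~\cite{KR08} thus already reaches $\ell^*$. Beyond that range, each extra bit of entropy adds two bits to $\ell^*$ and one bit to $\ell_{\rm KR}$.

For example, let $n=4096$, $m=3072$ and $\eps=\delta=2^{-64}$. Then $\ell_{\rm KR}=960$. Theorem~\ref{thm:main} with $u=1152$, $v=1088$ and $d=3$ gives $1856$ bits. The next theorem rules out more than $1873$.

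\subsection{Why No Construction Can Extract Many More Bits}\label{sec:upper}
No helper string can be valid for many more than $\delta2^m$ secrets. Otherwise the source could favor those secrets, and $\adv$ could simply send that string. A typical pair $(P,R)$ is therefore consistent with at most about $\delta2^{m-\ell}$ secrets. If the source is a random set of size $2^m$, it contains about $\delta2^{2m-n-\ell}$ of them. This number must be about $1/\eps^2$ or more for the key to be uniform. It must also be about $1/\delta$ or more, or else $\adv$ can guess the secret after seeing the key.

The two attacks are of the kind used in~\cite{DS02,DW09}, and the $1/\eps^2$ term is the phenomenon behind the entropy loss bound of~\cite{RT00}. The proof below combines them for an arbitrary randomized $\Gen$.

\begin{theorem}\label{thm:upper}
Let $m\le n-1$ be an integer, and let $\ell\ge1$, $t\ge0$, $\eps\le2^{-7}$ and $\delta\le2^{-5}$. Every $(m,\ell,t,\eps)$-fuzzy extractor on $\zo^n$ with pre-application robustness $\delta$, efficient or not, satisfies
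\[\ell\le2m-n-\logdel-2\logeps+17.\]
If it has post-application robustness $\delta$, then also $\ell\le2m-n-2\logdel+8$, and hence $\ell\le\ell^*+17$.
\end{theorem}

\begin{proof}
We use only sources with $W'=W$. Put $M=2^m$. Let $q_w(p,r)$ be the probability that $\Gen(w)$ outputs helper string $p$ and key $r$, and let $q_w(p)=\sum_rq_w(p,r)$. If $q_w(p,r)>0$, then $\Rep(w,p)=r$ always. So for each $w$ and $p$ there is at most one such $r$, and for that $r$ we have $q_w(p)=q_w(p,r)$.

\mypar{Signed sources.}
For a real vector $\xi$ indexed by $\zo^n$, define the seminorm
\[\Phi(\xi)=\frac12\sum_{p,r}\Big|\sum_w\xi_w\big(q_w(p,r)-2^{-\ell}q_w(p)\big)\Big|.\]
Security for the uniform distribution on a set $S$ with $|S|\ge M$ says that $\Phi(1_S)\le\eps|S|$. We claim that
\begin{equation}\label{eq:signed}
\Phi(\xi)\le3\eps M\qquad\text{if $\xi$ has entries in $\{0,1,-1\}$ and at most $M$ of them are nonzero.}
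\end{equation}
Let $S_+$ and $S_-$ be the sets where $\xi$ is $1$ and $-1$. Since $2M\le2^n$, there is a set $T$ of size $M$ disjoint from both. Then $\xi=1_{S_+\cup T}-1_{S_-\cup T}$, and the triangle inequality gives~\eqref{eq:signed}.

\mypar{Most secrets do not determine their key.}
Let $\bias(w)=\sum_{p,r}(-1)^{r_1}q_w(p,r)$, where $r_1$ is the first bit of $r$. Call $w$ \emph{balanced} if $|\bias(w)|\le1/2$. For balanced $w$, the key output by $\Gen(w)$ differs from any given string with probability at least $1/4$.

Since $\sum_r(-1)^{r_1}=0$, every $\xi$ satisfies $\sum_w\xi_w\bias(w)\le2\Phi(\xi)$. Take any set $H$ of at most $M$ unbalanced strings. Let $\xi_w$ be the sign of $\bias(w)$ on $H$, and zero elsewhere. Then~\eqref{eq:signed} gives $|H|\le12\eps M<M$. So the total number of unbalanced strings is at most $12\eps M\le6\eps2^n$.

\mypar{Few secrets fit a helper string.}
Let $G_{p,r}$ be the set of balanced $w$ with $q_w(p,r)>0$. For fixed $p$ these sets are disjoint; call their union $G_p$.

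Let $W$ be uniform on a set of size $M$ that contains $\min\{M,|G_p|\}$ elements of $G_p$, and let $\adv$ always output $p$. If $w\in G_{p,r}$, then $\Rep(w,p)$ accepts. Moreover $R\ne r$ with probability at least $1/4$, and in that case $P\ne p$. Pre-application robustness therefore gives $\min\{M,|G_p|\}\le4\delta M$. Since $4\delta<1$, we have $|G_p|\le4\delta M$.

Call $(p,r)$ \emph{small} if $|G_{p,r}|\le8\delta M2^{-\ell}$. For each $p$, at least half of all $r$ make $(p,r)$ small. Now run $\Gen$ on a uniform $w\in\zo^n$. By security, $(P,R)$ is small with probability at least $1/2-\eps$. Also $w$ is unbalanced with probability at most $6\eps$. Thus
\begin{equation}\label{eq:small}
2^{-n}\sum_{(p,r)\text{ small}}\ \sum_{w\in G_{p,r}}q_w(p,r)\ \ge\ \tfrac12-7\eps\ \ge\ \tfrac14.
\end{equation}

\mypar{A random source.}
Let $S$ be a uniformly random subset of $\zo^n$ of size $M$. Put
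\[N_{p,r}=|S\cap G_{p,r}|,\qquad Z=8\delta\,2^{2m-n-\ell},\]
and for $\kappa>0$ define
\[\Psi_\kappa(S)=\frac1M\sum_{p,r}\ \sum_{w\in S\cap G_{p,r}}q_w(p,r)\,N_{p,r}^{-\kappa}.\]
Fix a small pair $(p,r)$ and $w\in G_{p,r}$. The string $w$ lies in $S$ with probability $M2^{-n}$. Given that it does, each other string lies in $S$ with probability at most $M2^{-n}$, so $\E[N_{p,r}\mid w\in S]\le1+Z$. Jensen's inequality for $x\mapsto x^{-\kappa}$, together with~\eqref{eq:small}, yields
\begin{equation}\label{eq:psi}
\E_S\Psi_\kappa(S)\ge\tfrac14(1+Z)^{-\kappa}.
\end{equation}

\mypar{Extraction.}
For independent uniform signs $\xi_w$ and reals $x_w$, Khintchine's inequality gives
\[\E\Big|\sum_w\xi_wx_w\Big|\ge\Big(\tfrac13\sum_wx_w^2\Big)^{1/2}.\]
(This follows from H\"older's inequality, since the fourth moment of the sum is at most three times the square of its second moment.)

Fix $S$, and let $\xi$ have independent uniform signs on $S$ and zeros elsewhere. In the $(p,r)$ term of $\Phi(\xi)$, each $w\in S\cap G_{p,r}$ has coefficient $(1-2^{-\ell})q_w(p,r)\ge q_w(p,r)/2$. Apply Khintchine's inequality to each term, drop the other $w$ from the sum of squares, and use Cauchy--Schwarz:
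\[3\eps M\ \ge\ \E_\xi\Phi(\xi)\ \ge\ \frac1{4\sqrt3}\sum_{p,r}\Big(\sum_{w\in S\cap G_{p,r}}q_w(p,r)^2\Big)^{1/2}\ \ge\ \frac{M}{4\sqrt3}\,\Psi_{1/2}(S).\]
Averaging over $S$ and using~\eqref{eq:psi} gives $1+Z\ge1/(6912\,\eps^2)\ge2^{-13}\eps^{-2}$. Since $\eps\le2^{-7}$, it follows that $Z\ge2^{-14}\eps^{-2}$. This is the first bound.

\mypar{Post-Application Robustness.}
Fix $S$, and let $W$ be uniform on $S$. Given the helper string $p$ and the key $r$, let $\adv$ pick a uniform $\tilde w\in S\cap G_{p,r}$, giving up if there is none. It then runs $\Gen(\tilde w)$ with fresh coins and outputs the resulting helper string.

If the true secret $w$ is balanced, then $\tilde w=w$ with probability $1/N_{p,r}$. In that case $\Rep$ accepts. With probability at least $1/4$ the fresh key differs from $r$, and then the fresh helper string differs from $p$. Hence $\delta\ge\Psi_1(S)/4$ for every $S$. By~\eqref{eq:psi}, $1+Z\ge1/(16\delta)$. Since $\delta\le2^{-5}$, it follows that $Z\ge1/(32\delta)$. This is the second bound.

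Post-application robustness implies pre-application robustness, so in that case both bounds hold, and $\ell\le\ell^*+17$.
\end{proof}

When $\eps^2\le\delta$, the first bound is already $\ell^*+17$. For such parameters, under the hypotheses of the theorem, weakening the requirement to pre-application robustness gains only a constant number of bits.

\section{Tolerating Hamming Errors}\label{sec:fuzzy}
Now let $\Rep$ hold a string $w'$ within distance $t$ of $w$. As in~\cite{DKRS06,KR08}, the helper string includes a syndrome of $w$. An adversary who changes the syndrome shifts the string that $\Rep$ decodes, so the tag must stay secure under shifts of its key. We use the polynomial of~\cite{KR08} for this purpose; see also~\cite{DKRS06,CDFPW08}.

We make two changes. The key comes from a third block, as in Section~\ref{sec:new}. In the analysis, we count the possible shifts instead of the possible errors $w+w'$, because there can be far fewer shifts.

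\mypar{Construction.}
Let $\sS$ be a $k\times n$ parity-check matrix, of rank $k$, for a binary code with distance at least $2t+1$ and an efficient decoder for $t$ errors. Let $\Lambda$ be any number such that
\[\big|\{e\in\zo^n:\ \sS e=s\text{ and $e$ has weight at most }2t\}\big|\le\Lambda\qquad\text{for all }s\in\zo^k.\]
Choose an $(n-k)\times n$ matrix $\sS^\perp$ such that $w\mapsto(\sS w,\sS^\perp w)$ is a bijection. Choose integers $u\ge v\ge1$ with $\ell=n-k-u-v\ge1$, and an even $L$ with $Lu\ge k$. Pad each $s\in\zo^k$ with zeros and cut it into $s_0,\dots,s_{L-1}\in\F=\F_{2^u}$. Define
\[f_{s,i}(x)=x^{L+3}+x^2\sum_{r=0}^{L-1}s_rx^r+ix.\]

\begin{quote}
$\Gen(w)$:\\
1. Compute $s=\sS w$, and parse $\sS^\perp w=a\|b\|c$ with lengths $u$, $v$, $\ell$.\\
2. Pick a uniform $i\in\F$, and compute $\sigma=b+[f_{s,i}(a)]_1^v$.\\
3. Output $R=c+g_i(a)$ and $P=(s,i,\sigma)$.

\medskip
$\Rep(w',P'=(s',i',\sigma'))$:\\
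1. Find $w^*$ with $\sS w^*=s'$ and $\dis(w^*,w')\le t$. If there is none, output $\bot$.\\
2. Parse $\sS^\perp w^*=a^*\|b^*\|c^*$.\\
3. If $\sigma'=b^*+[f_{s',i'}(a^*)]_1^v$, output $c^*+g_{i'}(a^*)$. Otherwise output $\bot$.
\end{quote}

\begin{theorem}\label{thm:fuzzy}
The construction is an $(m,\ell,t,\eps)$-fuzzy extractor with post-application robustness $\delta$ whenever
\[v\ge n-m+\log\frac{\Lambda(L+2)}{\delta}\qquad\text{and}\qquad u\ge n-m+2\logeps+\log\tfrac d4,\]
where $d=1+\lceil\ell/u\rceil$. With $L=2\lceil k/(2(n-m+\logdel))\rceil$, suitable $u$ and $v$ exist for every integer $\ell$ with
\[1\le\ell\le\ell^*-k-2\log\Lambda-2\log(L+2)-\log(D/2).\]
\end{theorem}

The last two terms total $O(\log n)$, and at most $7$ when $m\le4n/5$.

\begin{proof}
The string $w^*$ is unique when it exists. If $s'=s$, then $w^*=w$. This gives correctness.

\mypar{Extraction.}
Put $y=s\,\|\,(b+[f_{s,0}(a)]_1^v)$. The map $w\mapsto(a,y,c)$ is a bijection that does not depend on $i$, so $(a,y,c)$ has min-entropy at least $m$. With $\phi(x)=0^k\|[x]_1^v$, we have $y+\phi(ia)=s\|\sigma$. Lemma~\ref{lem:hash} bounds the distance by $\frac12\sqrt{d\,2^{n-m-u}}\le\eps$.

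\mypar{Post-Application Robustness.}
Fix $i$ and the coins of $\adv$. Call $w$ \emph{bad} if the forgery succeeds for at least one $w'$ within distance $t$ of $w$. However $W'$ depends on $W$, the adversary can win only when $W$ is bad.

Fix one of the $2^{k+v+\ell}=2^{n-u}$ views $(s,\sigma,R)$. This fixes the forgery $(s',i',\sigma')$. Within the view, each $a$ determines $b$ and $c$, and hence $w$. If $(s',i')=(s,i)$, then $w^*=w$ and only the original tag is accepted. So assume $(s',i')\ne(s,i)$.

If $\Rep$ accepts, the shift $e=w+w^*$ has weight at most $2t$ and satisfies $\sS e=s+s'$. It thus lies in a set of at most $\Lambda$ vectors that depends only on the view. Fix one such $e$, and write $\sS^\perp e=e_a\|e_b\|e_c$. Acceptance with this shift means
\[[\,f_{s',i'}(a+e_a)+f_{s,i}(a)\,]_1^v=\sigma+\sigma'+e_b.\]
As a polynomial in $a$, the expression in brackets has degree at most $L+2$. It is also nonconstant:
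\begin{itemize}
\item If $e_a=0$, it equals $a^2\sum_r(s_r+s'_r)a^r+(i+i')a$, and one of these coefficients is nonzero.
\item If $e_a\ne0$, the coefficient of $a^{L+2}$ is $(L+3)e_a=e_a$, because $L$ is even.
\end{itemize}
So at most $(L+2)2^{u-v}$ values of $a$ satisfy the equation. Summing over shifts and views, at most $\Lambda(L+2)2^{n-v}$ strings are bad. Their total probability is at most $\Lambda(L+2)2^{n-v-m}\le\delta$.

\mypar{Parameters.}
Take $v=\lceil n-m+\log(\Lambda(L+2)/\delta)\rceil$ and $u=n-k-v-\ell$. The bound on $\ell$ gives
\[u\ge n-m+\max\{\logdel,2\logeps\}+\log(\Lambda(L+2))+\log\tfrac D4.\]
Hence $u\ge v$ and $Lu\ge k$. As in Theorem~\ref{thm:main}, $d<2+\ell/u\le n/v$, so $d\le D$.
\end{proof}

\subsection{Choosing the Code}
Let $B$ be the number of $n$-bit strings of weight at most $t$. Apart from logarithmic terms, the proof of~\cite[Theorem 3]{KR08} yields $(2m-n-k-2\log B)/2$ bits. (The statement there subtracts $k$ where the proof needs only $k/2$; we compare with the stronger form.) The first item below doubles this length with the same code. The other two change the code to make $\Lambda$ small.

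\begin{corollary}
Let $t\ge1$, and let $\sS$ and $k$ be as above. There are efficient $(m,\ell,t,\eps)$-fuzzy extractors with post-application robustness $\delta$ for all positive integers $\ell$ up to each of the following bounds:
\begin{enumerate}
\item $\ell^*-k-2\log B-O(\log n)$, using $\sS$ itself;
\item $\ell^*-2t\lceil\log(n+1)\rceil-O(\log n)$, using a BCH code;
\item $\ell^*-k-\log B-5\sqrt k-O(\log n)$, using $\sS$ and a fixed binary matrix $\sH$ with $n$ columns and $h=\lceil\log B+3\sqrt k\rceil$ rows. All but a $2^{-k}$ fraction of such matrices work.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we bound $\Lambda$ and apply Theorem~\ref{thm:fuzzy}.

(1) Write each $e$ of weight at most $2t$ as $e_1+e_2$ by some fixed rule, with both parts of weight at most $t$. Vectors of weight at most $t$ have distinct syndromes, so $\sS e$ and $e_1$ determine $e_2$. Thus $\Lambda=B$ is valid. The same fact shows that $B\le2^k$.

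(2) A binary BCH code of designed distance $4t+1$, shortened to length $n$, is efficiently decodable and has redundancy at most $2t\lceil\log(n+1)\rceil$~\cite{MS77}. For this code, vectors of weight at most $2t$ have distinct syndromes. Thus $\Lambda=1$ is valid.

(3) Append the rows of $\sH$ to $\sS$, omitting any that depend on earlier rows. To decode, run the decoder for $\sS$ and then check the extra syndrome bits. We bound $\Lambda$ by the linear independence argument of Zyablov and Pinsker~\cite{ZP81}.

Let $J=\lceil\sqrt k\rceil$. Suppose that more than $2^{J-1}$ vectors of weight at most $2t$ share a syndrome under both $\sS$ and $\sH$. Then some $J+1$ of them are affinely independent. By (1), there are at most $2^kB^{J+1}$ tuples of $J+1$ vectors of weight at most $2t$ with a common syndrome under $\sS$. A uniform $\sH$ is constant on an affinely independent tuple with probability $2^{-hJ}$. So the supposed event has probability at most
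\[2^kB^{J+1}2^{-hJ}\le2^kB\,2^{-3k}\le2^{-k}.\]
For every other $\sH$ we may take $\Lambda=2^{J-1}$. The redundancy plus $2\log\Lambda$ is then at most $k+h+2(J-1)\le k+\log B+5\sqrt k+1$.
\end{proof}

The matrix $\sH$ is part of the description of the scheme. A good $\sH$ works for every source, including sources that depend on $\sH$, so it is not a trusted string in the sense of~\cite{CDFPW08}. We do not give a deterministic way to find one efficiently. Theorem~\ref{thm:upper} applies for every $t$, so in its range the term $\ell^*$ in these bounds cannot be improved by more than a constant. The least possible cost of the errors is not determined here.

\begin{thebibliography}{DKKRS12}
\small
\bibitem[ACLV19]{ACLV19} D. Aggarwal, K.-M. Chung, H.-H. Lin, and T. Vidick. A quantum-proof non-malleable extractor, with application to privacy amplification against active quantum adversaries. In \emph{EUROCRYPT}, 2019. arXiv:1710.00557.
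\bibitem[ADJMR14]{ADJMR14} D. Aggarwal, Y. Dodis, Z. Jafargholi, E. Miles, and L. Reyzin. Amplifying privacy in privacy amplification. In \emph{CRYPTO}, 2014.
\bibitem[AG15]{AG15} D. Aggarwal and A. Golovnev. A note on lower bounds for non-interactive message authentication using weak keys. In \emph{IEEE Information Theory Workshop}, 2015.
\bibitem[BDKOS05]{BDKOS05} X. Boyen, Y. Dodis, J. Katz, R. Ostrovsky, and A. Smith. Secure remote authentication using biometric data. In \emph{EUROCRYPT}, 2005.
\bibitem[CDFPW08]{CDFPW08} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In \emph{EUROCRYPT}, 2008.
\bibitem[DKKRS12]{DKKRS12} Y. Dodis, B. Kanukurthi, J. Katz, L. Reyzin, and A. Smith. Robust fuzzy extractors and authenticated key agreement from close secrets. \emph{IEEE Trans. Inform. Theory}, 58(9), 2012.
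\bibitem[DKRS06]{DKRS06} Y. Dodis, J. Katz, L. Reyzin, and A. Smith. Robust fuzzy extractors and authenticated key agreement from close secrets. In \emph{CRYPTO}, 2006.
\bibitem[DORS08]{DORS08} Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. \emph{SIAM J. Comput.}, 38(1), 2008.
\bibitem[DS02]{DS02} Y. Dodis and J. Spencer. On the (non)universality of the one-time pad. In \emph{FOCS}, 2002.
\bibitem[DS05]{DS05} Y. Dodis and A. Smith. Correcting errors without leaking partial information. In \emph{STOC}, 2005.
\bibitem[DW09]{DW09} Y. Dodis and D. Wichs. Non-malleable extractors and symmetric key cryptography from weak secrets. In \emph{STOC}, 2009.
\bibitem[GG81]{GG81} O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. System Sci.}, 22(3), 1981.
\bibitem[GW97]{GW97} O. Goldreich and A. Wigderson. Tiny families of functions with random properties: A quality-size trade-off for hashing. \emph{Random Structures \& Algorithms}, 11(4), 1997.
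\bibitem[HLW06]{HLW06} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43(4), 2006.
\bibitem[HT16]{HT16} M. Hayashi and T. Tsurumaru. More efficient privacy amplification with less random seeds via dual universal hash function. \emph{IEEE Trans. Inform. Theory}, 62(4), 2016. arXiv:1311.5322.
\bibitem[KR08]{KR08} B. Kanukurthi and L. Reyzin. An improved robust fuzzy extractor. In \emph{SCN}, 2008. arXiv:0807.0799.
\bibitem[MS77]{MS77} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem[RT00]{RT00} J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM J. Discrete Math.}, 13(1), 2000.
\bibitem[ZP81]{ZP81} V. V. Zyablov and M. S. Pinsker. List concatenated decoding. \emph{Problemy Peredachi Informatsii}, 17(4), 1981.
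\end{thebibliography}

\end{document}
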